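# The Size of Domain Consistent SAT Encodings of Linear Integer Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear inequality $a_1x_1+\dots+a_nx_n\le a_0$ over order-encoded variables with domains in $[0,d]$ has a SAT encoding of size nearly linear in $nd$ on which unit propagation detects conflicts. The decision diagram encoding of Abío, Mayer-Eichberger and Stuckey achieves domain consistency, but it has size $O(nda_0)$, which is exponential in the bit length of the constraint.

We give two domain consistent encodings, of sizes $\tilde O(n^2d)$ and $\tilde O(nd+d\,a_{\max}\min\{d,a_{\max}\})$. Here $a_{\max}$ is the largest coefficient, size counts literal occurrences, and $\tilde O$ hides factors polylogarithmic in $nda_{\max}$. We also prove an unconditional lower bound, which shows that the better of the two is worst-case optimal up to such factors whenever $d\ge n$ or $a_{\max}\le n$. In particular, for $d=n$ some constraints need size $\Omega(N^{3/2}/\log^2N)$, where $N=nd$. Domain consistency is therefore polynomially more expensive than conflict detection.

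## 1. Introduction

Our subject is the translation into conjunctive normal form (CNF) of a *linear integer (LI) constraint*
$$C:\quad a_1x_1+\dots+a_nx_n\le a_0,$$
with positive integer coefficients and variables $x_i\in[0,d_i]$. We write $d=\max_i d_i$ and $a_{\max}=\max_{i\ge1}a_i$. An encoding is *consistent* if unit propagation notices when $C$ can no longer be satisfied. It is *domain consistent* if unit propagation also removes every value that belongs to no solution.

Abío, Mayer-Eichberger and Stuckey (2020) give an encoding of each kind for order-encoded variables. Their MDD encoding, which refines the support encoding of Tamura et al. (2009), is domain consistent and has size $O(nda_0)$. Their sorting network encoding SN has size $\tilde O(nd)$, but it is only consistent. We ask how small a domain consistent encoding can be.

For pseudo-Boolean constraints ($d=1$), Bailleux, Boufkhad and Roussel (2009) obtain domain consistency in polynomial size by building one conflict detector, or *watchdog*, for each literal. Manthey, Philipp and Steinke (2014) reduce the size to $O(n^2\log^2n\log a_{\max})$. Applying this scheme to SN, once for each of the $nd$ order literals, gives size $\tilde O(n^2d^2)$. That is the best polynomial bound for LI constraints that we can obtain from the literature. Bofill et al. (2022) extend watchdogs to at-most-one groups. There a group without a true literal contributes zero, so the lower bound of an unfixed integer variable is not used.

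As for lower bounds, Bessiere et al. (2009) relate unit propagation to monotone circuits and deduce superpolynomial bounds for AllDifferent. For cardinality constraints, Kučera, Savický and Vorel (2019) and Krapivin, Przybocki and Subercaseaux (2026) prove bounds that are linear in $n$. We know of no earlier polynomial separation between consistency and domain consistency for a linear inequality.

We prove the following.

- Every LI constraint has a domain consistent encoding of size $O(n^2d\log^2(nd)\log(nda_{\max}))$ (Theorem 4). Up to logarithmic factors, this saves a factor $d$ over the watchdog scheme.
- Every LI constraint has a domain consistent encoding of size $\tilde O(nd+d\,a_{\max}\min\{d,a_{\max}\})$ (Theorem 9). If $d\,a_{\max}\le a_0$, this is $\tilde O(d(n+a_0))$, against $O(nda_0)$ for MDD.
- Let $m=\min\{n,a_{\max}\}$ be sufficiently large and let $d\ge8$. Then some constraints need size $\Omega(md\min\{m,d\}/\log^2m)$ in every domain consistent encoding, whatever auxiliary variables it uses (Theorem 10).
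- Consequently, if $d\ge n$ or $a_{\max}\le n$, the worst-case size is $\tilde\Theta(nd+md\min\{m,d\})$ (Corollary 13). The range $d<n<a_{\max}$ is not settled in general.

Table 1 compares these results with earlier ones. Section 2 fixes the definitions. Sections 3 and 4 present the two encodings, Section 5 gives the lower bound, and Section 6 concludes. The longer proofs of lemmas are in the Appendix.

| Construction | Reference | Size | Consistency |
|---|---|---|---|
| Support | Tamura et al. (2009) | $O(nda_0)$ | Domain |
| MDD | Abío et al. (2020) | $O(nda_0)$ | Domain |
| SN | Abío et al. (2020) | $\tilde O(nd)$ | Consistent |
| One SN per literal | after Bailleux et al. (2009) | $\tilde O(n^2d^2)$ | Domain |
| Rescaled networks | Theorem 4 | $\tilde O(n^2d)$ | Domain |
| Coefficient blocks | Theorem 9 | $\tilde O(nd+d\,a_{\max}\min\{d,a_{\max}\})$ | Domain |
| Any encoding, worst case | Theorem 10 | $\Omega(md\min\{m,d\}/\log^2m)$ | Domain |

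*Table 1: Encodings of LI constraints over order-encoded variables.*

## 2. Propagation and Encodings

### 2.1 Encoding of Integer Variables

The *order encoding* of $z\in[0,e]$ has Boolean variables $[\![z\ge j]\!]$ for $1\le j\le e$, and clauses $[\![z\ge j+1]\!]\to[\![z\ge j]\!]$. We read $[\![z\ge j]\!]$ as true for $j\le0$ and as false for $j>e$. Every formula below includes these clauses for all its integer variables. Negating the literals and reversing their order gives the order encoding of the *complement* $e-z$.

Unit propagation (UP) *derives* a bound if it sets the corresponding literal to true. A conflict counts as deriving every bound. The *size* of a formula is its number of literal occurrences. All our encodings are 3-CNF formulas, so for them size and number of clauses agree up to a constant factor.

### 2.2 Consistency

We assume $n\ge2$ and $d_i\ge1$. A formula $F$ *encodes* $C$ if the assignments to $x$ that extend to models of $F$ are exactly the solutions of $C$. The *slack* of a vector $v$ of lower bounds is
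$$\sigma(v)=a_0-\sum_i a_iv_i .$$
The encoding is *consistent* if UP from $x\ge v$ finds a conflict whenever $\sigma(v)<0$. It is *domain consistent* if, in addition, whenever $\sigma(v)\ge0$, UP from $x\ge v$ derives
$$x_i\le v_i+\lfloor\sigma(v)/a_i\rfloor\qquad\text{for all } i. \tag{1}$$

These are the definitions of Abío et al. (2020), specialized to $C$. Indeed, a value of $x_i$ has a support if and only if it has one with all other variables at their lower bounds, and assuming upper bounds as well can only make UP derive more. We write $e_i$ for the $i$-th unit vector.

## 3. Encoding Linear Integer Constraints through Rescaled Sorting Networks

In this section we show that one network can compute the entire bound (1) for one variable. The same construction is the building block of Section 4.

### 3.1 Rules

A *rule* is an inequality $\sum_k c_kz_k+cw\le c_0$ over distinct order-encoded variables, with integer coefficients of either sign and a designated *target* $w$, where $c\ne0$. Its *length* $E$ is 2 plus the sum of the largest values in the domains of its variables.

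Given bounds on the $z_k$, the *conclusion* of the rule is the bound on $w$ obtained by replacing each term $c_kz_k$ by its least possible value. A formula *implements* the rule if:

1. every assignment satisfying the inequality extends to a model, and
2. from any bounds on the $z_k$, UP derives the conclusion.

Different implementations never share their internal variables. The first lemma is the usual sorting network encoding of cardinality constraints (Eén & Sörensson, 2006).

**Lemma 1.** *A rule whose variables have coefficients of absolute value at most 2 has an implementation of size $O(E\log^2E)$.*

*Proof.* After complementing variables, the rule reads $\sum c_kz_k\le cw+b$ with $c_k\in\{0,1,2\}$ and $c\in\{1,2\}$. Feed $c_k$ copies of every order literal of $z_k$ into the sorting network of Batcher (1968), which has $O(E\log^2E)$ comparators. A comparator with inputs $u,u'$ and outputs $y,y'$ gets the clauses $u\to y$, $u'\to y$ and $u\wedge u'\to y'$.

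Let $o_j$ be the $j$-th largest output, with $o_0$ true. For each $j$, add $o_j\to[\![w\ge\lceil(j-b)/c\rceil]\!]$. If the inequality holds, the actual wire values satisfy all clauses. If $j$ inputs are known to be true, UP derives $o_j$, and hence the conclusion. ∎

### 3.2 Rules with Arbitrary Coefficients

Networks that add binary digits column by column, with a constant *tare* adjusting the right-hand side, are well known (Beimel & Weinreb, 2006; Eén & Sörensson, 2006; Bailleux et al., 2009). They lose propagation because a variable is copied into several columns. To prevent this for the target, we first turn its coefficient into a power of two, using the rounding familiar from division by constants (Granlund & Montgomery, 1994).

**Lemma 2.** *A rule whose variables have coefficients of absolute value at most $H$ has an implementation of size $O(E\log^2E\log(EH))$.*

**Example 3.** Take $5z+3w\le14$ with $z\in[0,2]$ and target $w\in[0,4]$. Multiply by $32/3$, round the coefficient of $z$ down, and round the right-hand side up. The result is $53z+32w\le150$. For $z=0,1,2$, both inequalities give $w\le4,3,1$ respectively. In the second one, $w$ occurs in a single binary column.

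**Theorem 4.** *Every LI constraint has a domain consistent encoding of size $O(n^2d\log^2(nd)\log(nda_{\max}))$.*

*Proof.* For each $i$, implement $C$ as a rule with target $x_i$. Every solution extends to a model of all $n$ implementations. From $x\ge v$, the $i$-th conclusion is (1), which is a conflict if $\sigma(v)<0$. Each rule has length $O(nd)$, so Lemma 2 gives the size. ∎

## 4. Encoding Linear Integer Constraints through Coefficient Blocks

Theorem 4 reads all the variables once for each target. Here, variables with similar coefficients share their work. We introduce auxiliary integer variables, each with an *intended value* that is a function of $x$. We write, for example, $N_I(x)$ for the intended value of $N_I$. All rules are implemented by Lemma 2.

### 4.1 Blocks and Their Counts

A *block* is an integer interval $[\mu,\mu+M)$ that contains some coefficient $a_k$, where the *length* $M$ is a power of two and $\mu$ is a positive multiple of $M$. For a block $I$ we write $\mu_I$ and $M_I$ for these numbers, and $k\in I$ when $a_k$ lies in the interval.

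Blocks with $\mu_I=M_I$ are *roots*. Every other block has as its parent the block of twice its length that contains it. Each index lies in a chain of at most $\lambda=\lfloor\log_2a_{\max}\rfloor+1$ blocks, from a root down to a block of length 1.

Below each block of length 1 with more than one index, we continue the tree by halving the set of indices until only singletons remain. These further nodes are not called blocks. They play the role of the grouping of equal coefficients of Abío et al. (2020).

Every node $I$ has a variable $N_I\in[0,|I|d]$ with intended value $\sum_{k\in I}x_k$. For a block $I$, put
$$R_I(x)=\sum_{k\in I}(a_k-\mu_I)x_k.$$
This is a linear expression, not a variable. We add the rules
$$\mu_IN_I+R_I(x)+\sum_{k\notin I}a_kx_k\le a_0\qquad(I\text{ a root; target }N_I), \tag{2}$$
$$N_J+\sum_{k\in I\setminus J}x_k\le N_I\qquad(J\text{ a child of }I;\text{ target }N_J), \tag{3}$$
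$$x_i\le N_I\qquad(I=\{i\}\text{ a leaf; target }x_i). \tag{4}$$

**Lemma 5.** *Let $I$ be a root. From $x\ge v$, UP derives $N_J\le N_J(v)+\lfloor\sigma(v)/\mu_I\rfloor$ for every node $J$ in the tree of $I$, and $x_i\le v_i+\lfloor\sigma(v)/\mu_I\rfloor$ for every $i\in I$.*

*Proof.* For $J=I$ this is the conclusion of (2). Rules (3) and (4) pass it down the tree. ∎

### 4.2 Fixing the Quotients

Whenever a variable has to be pruned, Lemma 5 confines the counts above it to intervals of length at most $2d$. Their quotients by a somewhat larger number are then fixed, unless an interval crosses a multiple of that number. We avoid crossings by trying several offsets, as in the shifting technique of Hochbaum and Maass (1985).

Let $P=2d(2\lambda+1)$. Everything in this subsection and the next is built once for each *offset* $o\in\{0,2d,4d,\dots,4\lambda d\}$. For a block $I$, define $f_I,g_I,\bar N_I,\bar R_I$ by division with remainder:
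$$N_I(x)+o=Pf_I+\bar N_I,\qquad 0\le\bar N_I<P,$$
$$R_I(x)+oM_I=PM_Ig_I+\bar R_I,\qquad 0\le \bar R_I<PM_I .$$
The quotients $f_I,g_I\in[0,|I|]$ become variables. We add two rules with target $f_I$,
$$\sum_{k\in I}x_k+o\le P(f_I+1)-1,\qquad Pf_I\le N_I+o, \tag{5}$$
and two rules with target $g_I$,
$$R_I(x)+oM_I\le PM_I(g_I+1)-1,\qquad PM_Ig_I+\sum_{k\in I}(\mu_I+M_I-a_k)x_k\le M_I(N_I+o). \tag{6}$$

**Lemma 6.** *Let $\sigma(v)\ge0$, $t=\lfloor\sigma(v)/a_i\rfloor+1$ and $q=v+te_i$, and suppose that $q_i\le d_i$. For some offset, UP from $x\ge v$ derives $f_I=f_I(q)$ and $g_I=g_I(q)$ for all blocks $I$ containing $i$.*

### 4.3 Propagating the Remainders

Once the quotients are fixed, the contribution of block $I$ to $C$ is a constant plus $\mu_I\bar N_I+\bar R_I$. If $\mu_I\ge PM_I$, such sums compare lexicographically, and $\mu_I$ can be replaced by $PM_I$. Accordingly, put
$$\nu_I=\min\{\mu_I,PM_I\},\qquad \nu'_J=\nu_I+\mu_J-\mu_I\quad\text{for a block $J$ with parent $I$}.$$
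For a root, $\nu_I=\mu_I$.

**Lemma 7.** *For a non-root block $J$, the expressions $\nu_Js+s'$ and $\nu'_Js+s'$ order the pairs $(s,s')\in[0,P-1]\times[0,PM_J-1]$ in the same way, ties included.*

*Proof.* It suffices to show that $\nu_J$ and $\nu'_J$ are equal or are both at least $PM_J$. If $\mu_I\le PM_I$, then $\nu'_J=\mu_J$, and the claim follows from the definition of $\nu_J$. Otherwise $\nu'_J\ge\nu_I=PM_I>PM_J$. Also $\mu_J\ge\mu_I>PM_J$, so $\nu_J=PM_J$. ∎

**Example 8.** Let $d=2$ and $a_{\max}=10007$, so that $\lambda=14$ and $P=116$. The block $[10000,10008)$ has $\nu_I=928$. Inside it, the coefficients $10000,\dots,10007$ are treated as $928,\dots,935$.

We introduce variables $Y_I\in[0,P(\nu_I+M_I)]$ for all blocks, and $Y'_J\in[0,P(\nu'_J+M_J)]$ for all non-root blocks. Their intended values are
$$Y_I=\nu_I\bar N_I+\bar R_I,\qquad Y'_J=\nu'_J\bar N_J+\bar R_J .$$
Let $T_I(\nu)$ abbreviate the linear expression $P(\nu f_I+M_Ig_I)-o(\nu+M_I)$. For every $\nu$, the intended values satisfy
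$$\sum_{k\in I}(\nu+a_k-\mu_I)x_k=\nu\bar N_I+\bar R_I+T_I(\nu). \tag{7}$$

For each root $I$ we add the following rule, with target $Y_I$:
$$Y_I+T_I(\nu_I)+\sum_{k\notin I}a_kx_k\le a_0 . \tag{8}$$
For each block $J$ with parent $I$ we add the following rule, with target $Y'_J$:
$$Y'_J+T_J(\nu'_J)+\sum_{k\in I\setminus J}(\nu_I+a_k-\mu_I)x_k\le Y_I+T_I(\nu_I). \tag{9}$$
For each such $J$ and all pairs $(s,s')$ of Lemma 7 we add, without repetitions, the clauses
$$[\![Y_J\ge\nu_Js+s']\!]\to[\![Y'_J\ge\nu'_Js+s']\!]. \tag{10}$$
Finally, for each block $I$ of length 1 we add the following rule, with target $N_I$:
$$\nu_IN_I\le Y_I+T_I(\nu_I). \tag{11}$$

**Theorem 9.** *The encoding (2)–(6), (8)–(11) is a domain consistent encoding of $C$. Its size is $\tilde O(nd+d\,a_{\max}\min\{d,a_{\max}\})$.*

*Proof.* **Correctness.** Give all auxiliary integer variables their intended values for an arbitrary assignment $x$. Then (2) and (8) are equivalent to $C$, the latter by (7). Rules (3)–(6) hold by definition. Rules (9) and (11) hold with equality, by (7) and the identity $\nu'_J-\mu_J=\nu_I-\mu_I$. Clauses (10) hold by Lemma 7. So every solution extends to a model. Conversely, if $\sigma(v)<0$, Lemma 5 gives a conflict.

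**Domain consistency.** Let $\sigma(v)\ge0$, fix $i$, and define $t$ and $q$ as in Lemma 6. We must derive $x_i<q_i$. This is trivial if $q_i>d_i$, so assume $q_i\le d_i$ and use the offset provided by Lemma 6. All quotients of blocks containing $i$ are then fixed to their values at $q$. Moreover, every $x_k$ with $k\ne i$ has lower bound $v_k=q_k$.

We claim that UP derives $Y_I<Y_I(q)$ for every block $I$ containing $i$. At the root, this follows from (8), because $q$ violates $C$. Suppose it holds for $I$, and let $J$ be the child block containing $i$. Since (9) holds with equality at $q$, its conclusion gives $Y'_J<Y'_J(q)$. Clause (10) for the pair $(\bar N_J(q),\bar R_J(q))$ then gives $Y_J<Y_J(q)$. This proves the claim.

At the block $I$ of length 1 containing $i$, rule (11) now gives $N_I<N_I(q)$. Rules (3) and (4) carry this strict inequality down to $x_i<q_i$.

**Size.** There are $O(\lambda)$ offsets, and $P=\tilde O(d)$. All coefficients in the rules are polynomial in $n$, $d$ and $a_{\max}$. By Lemma 2, it suffices to bound the total length of the rules and the number of clauses (10).

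Each index lies in $O(\lambda+\log n)$ nodes, and there are at most $\lambda$ roots. Hence the variables $x_k,N_I,f_I,g_I$ contribute $\tilde O(nd)$ in total.

For a block $J$ of length $M$, both $\nu_J$ and $\nu'_J$ are at most $\min\{a_{\max},(2P+1)M\}$, and $M\le a_{\max}$. So $Y_J$ and $Y'_J$ have $O(P\min\{a_{\max},PM\})$ values. By Lemma 7, the same bound applies to the number of clauses (10) for $J$. Each of these variables occurs in $O(1)$ rules.

There are at most $a_{\max}/M$ blocks of length $M$, so together they contribute $O(P\,a_{\max}\min\{a_{\max},P\})$ per offset. Summing over the $\lambda$ lengths and over the offsets gives the bound. ∎

## 5. A Lower Bound for Domain Consistent Encodings

In this section we prove that the sharing achieved above is essentially the best possible when $d\ge n$ or $a_{\max}\le n$.

**Theorem 10.** *There is a constant $m_0$ with the following property. Let $d\ge8$ and $m=\min\{n,A\}\ge m_0$. Then there is an LI constraint with $n$ variables, domains $[0,d]$ and coefficients at most $A$, all of whose domain consistent encodings have size*
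$$\Omega\!\left(\frac{m\,d\,\min\{m,d\}}{\log^2m}\right).$$

Raising a variable of coefficient 1 by one unit can force a new upper bound on a variable $x_i$ with a large coefficient. We follow the propagation from the first literal to the last. The first is insensitive to all the large variables, and the last is insensitive only to $x_i$. We show that no clause can make this transition often.

### 5.1 The Constraint

Put
$$W=\lfloor m/3\rfloor,\qquad L=\min\{W,\lfloor d/8\rfloor\},\qquad \Delta=dW.$$
Let $a_1,\dots,a_r$ be the primes in $(W,2W]$. Then $r\le W$, and $r=\Omega(W/\log W)$ by the prime number theorem. We choose $m_0$ so that $r\ge4$. The constraint is
$$a_1x_1+\dots+a_rx_r+z_1+\dots+z_{n-r}\le a_0, \tag{12}$$
with all domains equal to $[0,d]$. For the rest of the section, $x$ has $r$ coordinates.

To choose $a_0$, divide $Q=[0,d]^r$ into the slabs
$$G_j=\{x\in Q: j\Delta\le a\cdot x<(j+1)\Delta\}.$$
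Call $x\in Q$ *low* if at least $r/2$ of its coordinates are at most $d/2$. One of $x$ and its complement is always low, so at least half of $Q$ is low. Also $\sum_j|G_j\cup G_{j+1}|\le2|Q|$. Hence there is a $j$ for which the set $X_0$ of low points of $G_j$ is nonempty and satisfies
$$|G_j\cup G_{j+1}|\le4|X_0|. \tag{13}$$
Fix this $j$ and put $a_0=(j+2)\Delta-1$.

A *request* is a triple $(x,i,t)$ with $x\in X_0$, $x_i\le d/2$ and $2L\le t\le d/2$. There are at least $|X_0|\,rd/8$ requests. The *level* of a request is
$$\theta=a_0+1-a\cdot x-ta_i .$$
Since $ta_i\le\Delta$, we have $1\le\theta\le2\Delta$.

### 5.2 Thresholds of Literals

Let $F$ be a domain consistent encoding of (12). Split its long clauses in the usual way, by chains of fresh variables. This preserves the encoded constraint and everything that UP derives. The result is a 3-CNF formula whose number of clauses is at most the original size. We call it $F$ again.

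Since $(n-r)d\ge2\Delta$, we can fix vectors $z(0)\le z(1)\le\dots\le z(2\Delta)$ in $[0,d]^{n-r}$ such that the coordinates of $z(B)$ sum to $B$.

For $x\in Q$ and $0\le B\le2\Delta$, start with the positive order literals that express the lower bounds $(x,z(B))$. Close this set under the following step: if it contains the negations of all literals of a clause except one, add that one. We do not stop at conflicts. Call the result $U(x,B)$. It grows with $x$ and with $B$. If $(x,z(B))$ is a solution, then all of $U(x,B)$ is true in every model extending that solution.

The *threshold* of a literal $\ell$ is
$$\tau_\ell(x)=\min\{B:\ell\in U(x,B)\},$$
with $\min\emptyset=+\infty$. Put $\tau_\ell(x)=-\infty$ for $x\in\mathbb N^r\setminus Q$. Then $\tau_\ell$ is non-increasing on $\mathbb N^r$. Say that direction $k$ is *flat for $\ell$ at $x$* if $\tau_\ell(x+Le_k)=\tau_\ell(x)$.

**Lemma 11.** *For every request $(x,i,t)$ of level $\theta$, there are literals $\ell',\ell$ such that $\neg\ell'$ and $\ell$ occur in a common clause of $F$, and:*

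1. $\tau_{\ell'}(x)=\tau_\ell(x)=\theta$;
2. *$i$ is the only flat direction for $\ell$ at $x$;*
3. *some direction $k\ne i$ is flat for $\ell'$ at $x$.*

### 5.3 Counting the Requests

The next lemma concerns monotone functions only. A union bound over the directions would lose a factor $r$. A weighted double count loses only $\log r$.

**Lemma 12.** *Let $\tau:\mathbb N^r\to\mathbb Z\cup\{\pm\infty\}$ be non-increasing. Let $X\subseteq\mathbb N^r$ be finite, with a direction $i(x)$ assigned to each $x\in X$. Suppose that:*

- (a) *every $x\in X$ has a direction $k\ne i(x)$ with $\tau(x+Le_k)=\tau(x)$;*
- (b) *if $x\in X$, $k\neq i(x)$, $0<s<L$ and $x+se_k\in X$, then $\tau(x+se_k)\ne\tau(x)$.*

*Let $Z$ be the set of points $x+se_k$ with $x\in X$, $1\le k\le r$, $0\le s<L$ and $\tau(x+se_k)=\tau(x)$. Then*
$$|X|\le\frac{8(\lceil\log_2r\rceil+2)}{L}\,|Z| .$$

*Proof of Theorem 10.* Charge every request to one pair $(\ell',\ell)$ given by Lemma 11. Fix a pair, and let $X$ be the set of points $x$ of the requests charged to it.

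Each $x\in X$ belongs to only one of these requests. Its direction $i=i(x)$ is the unique flat direction for $\ell$ at $x$, and $t$ is then determined by $\theta=\tau_\ell(x)$.

We apply Lemma 12 to $\tau_{\ell'}$. Condition (a) is part 3 of Lemma 11. For (b), suppose that $x$ and $x'=x+se_k$ lie in $X$, with $k\ne i(x)$, $0<s<L$ and $\tau_{\ell'}(x)=\tau_{\ell'}(x')$. Let $(x,i,t)$ and $(x',i',t')$ be their requests. By part 1, both have the same level $\theta$. By monotonicity,
$$\theta=\tau_\ell(x'+Le_{i'})\le\tau_\ell(x+Le_{i'})\le\tau_\ell(x)=\theta .$$
So $i'$ is flat for $\ell$ at $x$, and part 2 gives $i'=i$. Equality of the levels now reads $sa_k=(t-t')a_i$. Since $a_i$ and $a_k$ are distinct primes, $a_i$ divides $s$. This contradicts $0<s<L\le W<a_i$, and (b) follows.

The points of $Z$ have finite thresholds, so they lie in $Q$. Since $La_k\le\Delta$, they lie in $G_j\cup G_{j+1}$. By Lemma 12 and (13), the pair is charged at most $32(\lceil\log_2r\rceil+2)|X_0|/L$ times. The number of pairs is therefore at least
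$$\frac{rdL}{256(\lceil\log_2r\rceil+2)}=\Omega\!\left(\frac{m\,d\min\{m,d\}}{\log^2m}\right).$$
Each clause accounts for at most six pairs, which proves the theorem. ∎

**Corollary 13.** *Let $S(n,d,A)$ be the least size that suffices for a domain consistent encoding of every LI constraint with $n$ variables, domains in $[0,d]$ and coefficients at most $A$. Put $m=\min\{n,A\}$. If $d\ge n$ or $A\le n$, then*
$$S(n,d,A)=\tilde\Theta\bigl(nd+md\min\{m,d\}\bigr),$$
*where the hidden factors are polylogarithmic in $ndA$.*

*Proof.* If $A\le n$, the upper bound is Theorem 9. If $A>n$ and $d\ge n$, it is Theorem 4.

Every order variable must occur in an encoding of $\sum_ix_i\le nd-1$ with domains $[0,d]$, so $S(n,d,A)\ge nd$. If $d<8$ or $m<m_0$, then $md\min\{m,d\}=O(nd)$ and we are done. Otherwise, apply Theorem 10. ∎

For $n=d=A$ and $N=nd$, domain consistency thus needs size $\Omega(N^{3/2}/\log^2N)$. On the same constraints, SN achieves consistency with size $\tilde O(N)$.

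## 6. Conclusion

We have given two domain consistent encodings of LI constraints and a lower bound that applies to every such encoding. Together they determine the worst-case size, up to polylogarithmic factors, when $d\ge n$ or $a_{\max}\le n$. They also show that no modification of SN can be domain consistent in general and keep its nearly linear size.

For $d<n<a_{\max}$, our bounds leave the worst-case size between $\tilde\Omega(nd^2)$ and $\tilde O(\min\{n^2d,\ d^2a_{\max}\})$. The results are asymptotic, and we have not evaluated the encodings experimentally.

## Appendix A. Proofs

### Proof of Lemma 2

After complementing variables, we may assume $c_k\ge0$ and $c>0$. If $c_0<0$, use the empty clause. If $c_0\ge EH$, the inequality always holds and nothing is needed. So let $0\le c_0<EH$.

*Rescaling.* Let $p$ be least with $2^p\ge cE$, and put
$$c'_k=\lfloor2^pc_k/c\rfloor,\qquad c'_0=\lceil2^pc_0/c\rceil .$$
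For every $z$ in the domain,
$$0\le\frac{c'_0-\sum c'_kz_k}{2^p}-\frac{c_0-\sum c_kz_k}{c}<\frac{E}{2^p}\le\frac1c .$$
The second fraction is a multiple of $1/c$, so the two fractions have the same integer part. Hence the rule $\sum c'_kz_k+2^pw\le c'_0$ has the same solutions and the same conclusions as the given rule.

*Columns.* Choose the least $b>p$ such that $2^b$ exceeds $c'_0$ and all $c'_k$. Then $b=O(\log(EH))$. For $0\le s<b$, put
$$Z_s=\operatorname{bit}_s(2^b-1-c'_0)+\sum_k\operatorname{bit}_s(c'_k)\,z_k .$$
The rescaled inequality becomes $\sum_s2^sZ_s+2^pw<2^b$.

Introduce carry variables $h_1,\dots,h_{b-1}\in[0,E]$, and put $h_0=h_b=0$. Implement the following rules by Lemma 1:
$$h_s+Z_s\le2h_{s+1}+1\qquad(s<p;\ \text{target }h_{s+1}),$$
$$h_p+Z_p+w\le2h_{p+1}+1\qquad(\text{target }w),$$
$$h_s+Z_s\le2h_{s+1}+1\qquad(p<s<b;\ \text{target }h_s).$$
There are $b$ rules, each of length $O(E)$, which gives the size bound.

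If the inequality holds, the carries of ordinary binary addition satisfy these rules. They stay in $[0,E]$ because $Z_s+w\le E$, and the last carry is 0 because the sum is below $2^b$.

*Propagation.* Now evaluate each $Z_s$ at the given lower bounds of the $z_k$. Upward induction on the columns shows that UP derives
$$h_p\ge\Bigl\lfloor2^{-p}\sum_{s<p}2^sZ_s\Bigr\rfloor .$$
Put $u_s=2^{b-s}-1-\sum_{j\ge s}2^{j-s}Z_j$. Then $u_b=0$ and $u_s=2u_{s+1}+1-Z_s$. Downward induction shows that UP derives $h_s\le u_s$ for all $s>p$. The rule for column $p$ then derives
$$w\le u_p-\Bigl\lfloor2^{-p}\sum_{s<p}2^sZ_s\Bigr\rfloor=\Bigl\lfloor2^{-p}\Bigl(2^b-1-\sum_s2^sZ_s\Bigr)\Bigr\rfloor=\Bigl\lfloor2^{-p}\Bigl(c'_0-\sum_k c'_kz_k\Bigr)\Bigr\rfloor,$$
again with the $z_k$ at their lower bounds. This is the conclusion of the rule. ∎

### Proof of Lemma 6

Since $q_i\le d_i$, we have $t\le d$, and so $\sigma(v)<da_i$. The root containing $i$ has $\mu>a_i/2$. By Lemma 5, UP therefore derives $N_I\le N_I(v)+2d$ for every block $I$ containing $i$.

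Rules (5) and (6) then derive
$$\Bigl\lfloor\frac{N_I(v)+o}{P}\Bigr\rfloor\le f_I\le\Bigl\lfloor\frac{N_I(v)+o+2d}{P}\Bigr\rfloor,$$
$$\Bigl\lfloor\frac{R_I(v)+oM_I}{PM_I}\Bigr\rfloor\le g_I\le\Bigl\lfloor\frac{R_I(v)+(o+2d)M_I}{PM_I}\Bigr\rfloor .$$
The last bound uses $\mu_I+M_I-a_k>0$ and the identity
$$M_IN_I(v)-\sum_{k\in I}(\mu_I+M_I-a_k)v_k=R_I(v).$$
Since $N_I(q)-N_I(v)=t\le d$ and $0\le R_I(q)-R_I(v)\le dM_I$, the values $f_I(q)$ and $g_I(q)$ lie in these ranges.

The two bounds on $f_I$ differ only if the interval $(N_I(v)+o,\,N_I(v)+o+2d]$ contains a multiple of $P$. As $o$ runs through the $2\lambda+1$ offsets, these intervals partition a half-open interval of length $P$. So the bounds differ for exactly one offset. The same argument, scaled by $M_I$, applies to $g_I$.

At most $\lambda$ blocks contain $i$, so at most $2\lambda$ offsets are excluded. Any remaining offset has the required property. ∎

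### Proof of Lemma 11

Let $q=x+te_i$, which lies in $Q$. The assignment $(q,z(\theta-1))$ is a solution with slack 0. Fix a model $\mathcal M$ of $F$ that extends it.

Let $\ell^*$ be the negation of the order literal stating that the $i$-th variable is at least $q_i$. It is false in $\mathcal M$. The lower bounds $(x,z(\theta))$ have slack $ta_i-1$, so domain consistency gives $\ell^*\in U(x,\theta)$.

*A path.* Consider a literal of $U(x,\theta)$ that is false in $\mathcal M$ and was added by a clause. Some other literal of that clause is true in $\mathcal M$. Its negation entered $U(x,\theta)$ earlier and is false in $\mathcal M$.

Tracing back from $\ell^*$ in this way gives a sequence $\ell_0,\ell_1,\dots,\ell_h=\ell^*$ of literals of $U(x,\theta)$, all false in $\mathcal M$. Here $\neg\ell_{s-1}$ and $\ell_s$ share a clause, and $\ell_0$ is an initial literal. Only one initial literal is false in $\mathcal M$, namely the order literal that distinguishes $z(\theta)$ from $z(\theta-1)$. So $\ell_0$ is that literal.

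Each $\ell_s$ is false in $\mathcal M$, so it is not in $U(q,\theta-1)$. Therefore
$$\theta\le\tau_{\ell_s}(q)\le\tau_{\ell_s}(x+Le_i)\le\tau_{\ell_s}(x)\le\theta .$$
Thus every literal on the path has threshold $\theta$ at $x$, and $i$ is flat for it.

*The two ends.* Let $k\ne i$ be such that $x+Le_k\in Q$. The assignment $(x+Le_k,z(\theta-1))$ has slack $ta_i-La_k$. This lies in $[0,ta_i)$, because $t\ge2L$ and $a_k\le2W<2a_i$. There are two consequences.

First, this assignment is a solution in which $\ell_0$ is false. So $\tau_{\ell_0}(x+Le_k)\ge\theta$, and $k$ is flat for $\ell_0$ at $x$. Such a $k$ exists, because $x$ is low and $r\ge4$.

Second, domain consistency gives $\ell^*\in U(x+Le_k,\theta-1)$. So $k$ is not flat for $\ell^*$ at $x$. A direction $k$ with $x+Le_k\notin Q$ is not flat either, because the threshold there is $-\infty$. Hence $i$ is the only flat direction for $\ell^*$ at $x$.

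Let $\ell$ be the first literal on the path whose only flat direction at $x$ is $i$. It is not $\ell_0$, and we take $\ell'$ to be its predecessor. ∎

### Proof of Lemma 12

For a point $y$ and a direction $k$, let $\varphi_k(y)$ be the largest $s\in[0,L]$ with $\tau(y+se_k)=\tau(y)$. Put
$$\alpha=\lceil\log_2r\rceil+1,\qquad \Phi(y)=\sum_{k=1}^r\varphi_k(y)^\alpha .$$

Suppose that $y=x+se_k$ with $0\le s<\varphi_k(x)$. Then $\tau(y)=\tau(x)$ and $\varphi_k(y)\ge\varphi_k(x)-s>0$. For every direction $l$,
$$\tau(x)\ge\tau(x+\varphi_l(y)e_l)\ge\tau(y+\varphi_l(y)e_l)=\tau(y)=\tau(x).$$
Hence $\varphi_l(y)\le\varphi_l(x)$ for all $l$, and so $\Phi(y)\le\Phi(x)$.

For each $x\in X$, each $k\ne i(x)$ and each $0\le s<\varphi_k(x)$, let $x$ send the weight $\varphi_k(y)^\alpha/\Phi(y)$ to $y=x+se_k$ *along direction $k$*. All recipients lie in $Z$.

*Weight received.* Suppose two different points of $X$ send to $y$ along the same direction $k$. They have the same value of $\tau$ and differ by less than $L$ in coordinate $k$ only, which contradicts (b). So $y$ receives at most $\sum_k\varphi_k(y)^\alpha/\Phi(y)=1$ in total.

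*Weight sent.* Fix $x\in X$, and write $\varphi_k=\varphi_k(x)$ and $\Phi'=\sum_{k\ne i(x)}\varphi_k^\alpha$. By (a), $\Phi'\ge L^\alpha$, and so $\Phi(x)\le2\Phi'$. The terms with $\varphi_k<L/2$ contribute at most $r2^{-\alpha}L^\alpha\le\Phi'/2$ to $\Phi'$. Therefore
$$\sum_{k\ne i(x)}\varphi_k^{\alpha+1}\ge\frac L2\cdot\frac{\Phi'}2 .$$
The total weight sent by $x$ is thus at least
$$\frac1{\Phi(x)}\sum_{k\ne i(x)}\ \sum_{s=0}^{\varphi_k-1}(\varphi_k-s)^\alpha\ \ge\ \frac{1}{2\Phi'}\sum_{k\ne i(x)}\frac{\varphi_k^{\alpha+1}}{\alpha+1}\ \ge\ \frac{L}{8(\alpha+1)} .$$

Comparing the weight sent with the weight received gives $|X|\,L/(8(\alpha+1))\le|Z|$. ∎
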